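# Group SLOPE – exact limits of FDR control for correlated groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group SLOPE (gSLOPE) controls the group false discovery rate (gFDR) at level $q$ when the groups are mutually orthogonal. We study how far this assumption can be relaxed. We consider fixed designs with a known noise level and $m$ linearly independent groups of a common rank $l$, which may grow at any rate. There are $k$ relevant groups, with $k\to\infty$ and $k/m\to0$.

For autoregressive predictors grouped into consecutive blocks, strong signals and $q<1/3$, we find the sharp threshold for asymptotic gFDR control. It shows that grouping can destroy control. If neighbouring predictors have a fixed correlation of at least $0.8$, ordinary SLOPE asymptotically controls the FDR. Yet for every block length $l\ge2$ and every tuning sequence, the worst-case gFDR is asymptotically at least $1/3$.

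Over all designs with between-group condition number at most a bounded $\kappa$, the worst-case gFDR for strong signals converges to $(q+\vartheta)/(1+\vartheta)$. Here $\vartheta$ is explicit, and it vanishes exactly when $(\kappa-1)^2\big(1+\sqrt{l/\log(m/k)}\big)\to0$. Finally, for fixed $\kappa>1$ and $l\gg\log(m/k)$, no tuning has nontrivial worst-case selection error for squared effects of size $o(l)$, although order $\sqrt{l\log(m/k)}$ suffices for least squares.

## 1 Introduction

Suppose that a response vector follows the linear model
$$y=\sum_{i=1}^mX_{I_i}\beta_{I_i}+z,\qquad z\sim\mathcal N(0,\mathbf I_n),\tag{1.1}$$
where $I_1,\dots,I_m$ partition the columns of a fixed matrix $X$. The task is to find the groups with a nonzero effect $\|X_{I_i}\beta_{I_i}\|$. For groups of size one, SLOPE [2] does this by penalizing the sorted magnitudes of the coefficients, and it controls the false discovery rate (FDR) under orthogonal designs. Under correlation, the shrinkage of true effects leaks into the scores of irrelevant predictors and produces false discoveries [11].

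Brzyski, Gossmann, Su and Bogdan [3] proposed to select correlated predictors together. Their method, gSLOPE, combines SLOPE with the standardized group LASSO [10]. They proved gFDR control for mutually orthogonal groups and left correlated groups for further research. This case is hard to avoid. When predictors are correlated along a chain, as genetic markers are, every division into blocks cuts through correlated pairs.

The later guarantees known to us also keep irrelevant predictors orthogonal to, or independent of, the relevant ones. Feser and Evangelou [6] treat sparse-group SLOPE under orthogonality. Kos and Bogdan [8] show that the FDR of SLOPE tends to zero under independent Gaussian designs with sparse, large effects, once the tuning sequence is inflated by a constant factor. Hejný, Wallin and Bogdan [7] obtain asymptotic control in fixed dimension when only the relevant predictors are correlated.

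More is known for the LASSO. Zhao and Yu [15] verify the irrepresentable condition for autoregressive correlation, and Bach [1] gives a group version of that condition. Zhang and Huang [14] and Wei and Huang [13] bound the number of selected variables or groups by a multiple of $k$ that depends on an eigenvalue ratio. These results use penalties that dominate the noise. An FDR-calibrated penalty deliberately admits some noise, and the amount admitted has to be counted exactly.

In this article we carry out this count for arbitrary rank, and we draw three conclusions about strong or moderately large signals.

- For autoregressive designs we locate the boundary of gFDR control for strong signals. Single predictors always lie on the safe side of it, while blocks need not.
- For a given condition number we compute the limiting worst-case gFDR for strong signals and construct designs that attain it.
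- For large groups we show that retuning cannot repair the loss.

All results assume equal ranks, linearly independent groups, $k\to\infty$ and $k/m\to0$.

## 2 Group SLOPE with correlated groups

### 2.1 Formulation of the problem

Let every $X_{I_i}$ have rank $l$, and let the columns of $U_i$ be an orthonormal basis of its range. Write $X_{I_i}\beta_{I_i}=U_i\theta_i$, $U=[U_1,\dots,U_m]$ and $G=U^{\mathsf T}U$. We assume that $G$ is invertible. Its diagonal blocks equal $\mathbf I_l$, so $\operatorname{cond}(G)\le\kappa$ implies $\kappa^{-1}\mathbf I\preceq G\preceq\kappa\mathbf I$. Orthogonal groups correspond to $\kappa=1$.

With equal weights, gSLOPE is
$$\hat\theta=\operatorname*{arg\,min}_b\Big\{\tfrac12\|y-Ub\|^2+J(b)\Big\},\qquad J(b)=\sum_{j=1}^m\lambda_j\|b\|_{(j)},$$
where $\|b\|_{(1)}\ge\dots\ge\|b\|_{(m)}$ are the sorted Euclidean norms of the blocks of $b$. Unless stated otherwise,
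$$\lambda_j=F^{-1}_{\chi_l}(1-qj/m)\tag{2.1}$$
for a fixed $q\in(0,1)$. Both sequences $\lambda^{max}$ and $\lambda^{mean}$ of [3] reduce to (2.1) here. An *arbitrary tuning sequence* is any deterministic $\lambda'_1\ge\dots\ge\lambda'_m\ge0$. It may depend on $k$ and $\kappa$.

Let $S=\{i:\theta_i\ne0\}$ and $k=|S|$. Let $R$ be the number of groups with $\hat\theta_i\neq0$, and let $V$ be the number of those outside $S$. Then $\mathrm{gFDR}=\mathbb E[V/\max(R,1)]$.

Throughout, $k\to\infty$, $k/m\to0$, and $l=l_m\ge1$ is arbitrary. Put
$$L=\log(m/k),\qquad \tau=\lambda_k,\qquad \Delta=\tau^2-l .$$
Thus $\Delta$ is the squared shift that lifts a typical $\chi_l$ variable to the threshold $\tau$. By Lemma B.1,
$$\Delta\asymp\tau\sqrt L\asymp L+\sqrt{lL}.\tag{2.2}$$
Consequently, for fixed $\eta\in(0,1)$,
$$\Big|\sqrt{l+(1\pm\eta)\Delta}-\tau\Big|\ge c\sqrt L.\tag{2.3}$$
Positive constants $c,C$ may depend on $q$ and on other fixed parameters and bounds, but not on $m$, $k$ or $l$.

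**Definition 2.1.** A sequence of signals is *strong* if $\min_{i\in S}\|\theta_i\|/\tau\to\infty$.

### 2.2 Two sources of false discoveries

Define the residual, the scores and the noise by
$$r=y-U\hat\theta,\qquad g=U^{\mathsf T}r,\qquad \xi=U^{\mathsf T}z.$$
Put $\bar g=\mathbb Eg$ and $\delta=\theta-\mathbb E\hat\theta$, so that $\bar g=G\delta$.

The next result says that chance accounts for at most a fraction $q$ of the discoveries. Up to a negligible number, all other false discoveries lie in a deterministic set of groups with a large mean score. The proof is in Appendix C.

**Proposition 2.2.** *Suppose that $\operatorname{cond}(G)\le\kappa$ and $(\kappa-1)^2\tau^2=O(\Delta)$. For every sequence of signals with $k$ relevant groups, the following hold.*

*(i) $\mathbb E\|\hat\theta-\theta\|^2=O(k\tau^2)$. In particular, for strong signals only $o_P(k)$ relevant groups are missed.*

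*(ii) For each fixed $\eta\in(0,1)$,*
$$V\le qR+|D_\eta|+o_P(k),\qquad D_\eta=\{i\notin S:\|\bar g_i\|^2>(1-\eta)\Delta\}.$$

*(iii) For any deterministic symmetric matrices with $\kappa^{-1}\mathbf I_l\preceq M_i\preceq\mathbf I_l$,*
$$\sum_{i\notin S}\langle M_i\bar g_i,\delta_i\rangle_+=o(k\Delta).$$

The lower bounds use very large signals.

**Lemma 2.3.** *Take an arbitrary tuning sequence and put $t=\lambda'_k$. Let $\theta_i=Au_i$ for $i\in S$, where the $u_i$ are unit vectors. If $A=A_m$ grows fast enough, then with probability tending to one all groups in $S$ are selected, and*
$$\langle g_i,u_i\rangle\ge t-1\quad(i\in S),\qquad \|g_i\|\le t\quad(i\notin S).$$

*Proof.* We have $\hat\theta-\theta=G^{-1}(\xi-g)$ and $\|g\|\le\sum_j\lambda_j'$. This bounds the error independently of $A$. For fixed $m$ and $A\to\infty$, the groups in $S$ therefore have the $k$ largest fitted norms, and $\hat\theta_i/\|\hat\theta_i\|\to u_i$. Apply Lemma A.1 to the level set $S$. ∎

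### 2.3 Control of gFDR when the predictors form a chain

Let the columns $x_1,\dots,x_{ml}$ of $X$ satisfy $\langle x_j,x_{j'}\rangle=\rho^{|j-j'|}$ for a fixed $\rho\in(0,1)$. The groups are consecutive blocks of length $l$. Define
$$H_\pm=\frac{2\rho^2(1\pm\rho^{l-1})}{(1\pm\rho^{l+1})^2},\qquad H=\max(H_+,H_-).$$

**Theorem 2.4** (sharp threshold for the chain).

*(a) If $\limsup H\tau^2/\Delta<1$, then $V\le qR+o_P(k)$ for all signals with $k$ relevant groups. For strong signals, $\limsup\mathrm{gFDR}\le q$.*

*(b) If $\liminf H\tau^2/\Delta>1$, there are arbitrarily strong signals, with one nonzero coefficient in each relevant block, for which $\liminf\mathrm{gFDR}\ge1/3$.*

*(c) If $\liminf H>1$, the conclusion of (b) holds for every tuning sequence.*

*Proof.* The eigenvalues of $X^{\mathsf T}X$ and of its diagonal blocks lie between $\frac{1-\rho}{1+\rho}$ and $\frac{1+\rho}{1-\rho}$. Hence $\operatorname{cond}(G)\le\kappa:=\big(\frac{1+\rho}{1-\rho}\big)^4$. Also, $H$ is bounded above and away from zero, uniformly in $l$.

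Fix a block $i\notin\{1,m\}$, and let $x_-,x_+$ be the columns immediately to its left and right. Let $\Pi_i$ be the projection on their span, and $Q_i$ the projection on the span of all columns outside block $i$. The Markov property gives $Q_iU_i=\Pi_iU_i$. So for every vector $w$,
$$U_i^{\mathsf T}w=U_i^{\mathsf T}(\mathbf I-Q_i)w+U_i^{\mathsf T}\Pi_iw.\tag{2.4}$$
With $\gamma_\pm=\langle x_\pm,w\rangle$,
$$\Pi_iw=\frac{\gamma_-+\gamma_+}2\cdot\frac{x_-+x_+}{1+\rho^{l+1}}+\frac{\gamma_--\gamma_+}2\cdot\frac{x_--x_+}{1-\rho^{l+1}}.$$
The projections of $x_-$ and $x_+$ on block $i$ are $\rho$ times its first and last columns. Those two columns have inner product $\rho^{l-1}$, and therefore
$$\|U_i^{\mathsf T}\Pi_iw\|^2=H_+\Big(\frac{\gamma_-+\gamma_+}2\Big)^2+H_-\Big(\frac{\gamma_--\gamma_+}2\Big)^2\le H\max(\gamma_-^2,\gamma_+^2).\tag{2.5}$$

*Part (a).* Here $\tau^2=O(\Delta)$, so Proposition 2.2 applies. Choose $\eta>0$ such that $H(\tau+1)^2\le(1-2\eta)\Delta$ for large $m$. Applying (2.4) and (2.5) to $w=\mathbb Er=U\delta$ gives
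$$\bar g_i=M_i\delta_i+b_i,\qquad \|b_i\|^2\le H\max\big(\|\bar g_{i-1}\|^2,\|\bar g_{i+1}\|^2\big).$$
The matrix $M_i=U_i^{\mathsf T}(\mathbf I-Q_i)U_i$ is a Schur complement of $G$, so $\kappa^{-1}\mathbf I\preceq M_i\preceq\mathbf I$. Take the inner product with $\bar g_i$ and use $2\langle\bar g_i,b_i\rangle\le\|\bar g_i\|^2+\|b_i\|^2$. This yields
$$\|\bar g_i\|^2\le\|b_i\|^2+2\langle M_i\bar g_i,\delta_i\rangle_+.\tag{2.6}$$

The vector $\bar g$ belongs to the convex set $\mathcal C$ of Appendix A. By Lemma B.1(ii), the average of $\lambda_1,\dots,\lambda_{\lceil k/L\rceil}$ is $\tau+o(1)$. Hence fewer than $\lceil k/L\rceil$ groups have $\|\bar g_j\|>\tau+1$.

It follows that $\|b_i\|^2\le(1-2\eta)\Delta$ for all but $o(k)$ blocks. By Proposition 2.2(iii), the last term of (2.6) exceeds $\eta\Delta$ for only $o(k)$ irrelevant blocks. Thus $|D_\eta|=o(k)$ and $V\le qR+o_P(k)$. For strong signals $R\ge k-o_P(k)$, and bounded convergence gives $\limsup\mathrm{gFDR}\le q$.

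*Parts (b) and (c).* For each block $i=2,5,\dots,3\lfloor k/2\rfloor-1$, put the coefficient $A$ on $x_-$ and $\pm A$ on $x_+$. The sign is the one for which $H_\pm=H$. If $k$ is odd, also put $A$ on the last column of $X$. We allow an arbitrary tuning sequence and work on the event of Lemma 2.3. By (2.5), each of these blocks $i$ satisfies $\|U_i^{\mathsf T}\Pi_ir\|\ge\sqrt H(t-1)$.

Suppose that such a block is not selected. Then $r-z$ lies in the span of the other columns, and (2.4) gives $g_i=\xi_i+U_i^{\mathsf T}\Pi_i(r-z)$. The second term lies in a fixed space of dimension at most two. By Lemma B.3,
$$t\ge\|g_i\|\ge\sqrt{l+Ht^2}-\sqrt H-\varepsilon_i-\|\Pi_iz\|,$$
where $\varepsilon_i+\|\Pi_iz\|$ has bounded mean. Now assume that
$$\sqrt{l+Ht^2}-t\to\infty.\tag{2.7}$$
By Markov's inequality, only $o_P(k)$ of these blocks are unselected. So $V\ge k/2-o_P(k)$ and $R=k+V$, which gives $\liminf\mathrm{gFDR}\ge1/3$.

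In (b) we have $t=\tau$, and (2.7) follows from (2.3). In (c), condition (2.7) holds whenever $t\to\infty$. After passing to subsequences, only bounded $t$ remains.

In that case let $x_j$ be the first column of block $i$, for each $i=2,5,8,\dots$ below $m$, and put
$$w_i=x_j-\frac{\rho}{1+\rho^2}(x_{j-1}+x_{j+1}).$$
Each $w_i$ is orthogonal to all columns except $x_j$. Hence the variables $\langle w_i,z\rangle$ are independent and Gaussian, with a fixed positive variance. If blocks $i-1,i,i+1$ are all unselected, then $|\langle w_i,z\rangle|=|\langle w_i,r\rangle|\le2t$. With probability tending to one, this inequality fails for a positive fraction of these disjoint triples. Then $R\ge cm$, and $\mathrm{gFDR}\to1$. ∎

**Corollary 2.5** (grouping destroys control). *For every fixed $\rho\in(0,1)$, ordinary SLOPE with the sequence (2.1) satisfies $\limsup\mathrm{FDR}\le q$ for strong signals. If $\rho\ge0.8$, then for any block lengths $l\ge2$ and any tuning sequences, some of these same signals give $\liminf\mathrm{gFDR}\ge1/3$.*

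*Proof.* For $l=1$ we have $H=4\rho^2/(1+\rho^2)^2<1$ and $\tau^2/\Delta\to1$, so (a) applies.

For $l\ge2$, write $H_-=2\rho^2(1-u)/(1-\rho^2u)^2$ with $u=\rho^{l-1}\in[0,\rho]$. Its values at the endpoints are $2\rho^2$ and $2\rho^2/\big((1-\rho)(1+\rho+\rho^2)^2\big)$. Both increase with $\rho$ and exceed $1.07$ at $\rho=0.8$. The function $u\mapsto2\rho^2(1-u)-1.07(1-\rho^2u)^2$ is concave, so $H_->1.07$ on the whole interval. Now apply (c). ∎

For weaker correlation there is a critical block length. Let $\rho^2<1/2$ and $l/L\to b\in(0,\infty)$. Then $H\to2\rho^2$, and Cramér's theorem gives $\tau^2/l\to x$, where $x>1$ solves $b(x-1-\log x)=2$. Thus (a) applies when $b<b^*$ and (b) applies when $b>b^*$, where
$$b^*=2\Big/\Big(\frac{2\rho^2}{1-2\rho^2}+\log(1-2\rho^2)\Big).$$
For $\rho=1/2$ the critical length is about $6.52\log(m/k)$.

### 2.4 The worst-case gFDR for a given condition number

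**Theorem 2.6** (exact worst case). *Let $\kappa=\kappa_m\ge1$ be bounded. Put $K=(\kappa-1)^2/(4\kappa)$ and suppose that*
$$\frac{K\tau^2}{\tau^2-l}\to\vartheta\in[0,\infty].$$

*(a) If $\vartheta<\infty$, then $V\le qR+\vartheta k+o_P(k)$ for all designs with $\operatorname{cond}(G)\le\kappa$ and all signals with $k$ relevant groups.*

*(b) Let $\mu/\tau\to\infty$. Take the supremum over these designs and over signals with $k$ relevant groups, each of effect at least $\mu$. Then*
$$\sup\mathrm{gFDR}\longrightarrow\frac{q+\vartheta}{1+\vartheta},$$
*where the limit is $1$ if $\vartheta=\infty$.*

For fixed $\kappa$ and $l=o(L)$, which includes ordinary SLOPE, the limit is
$$q+(1-q)\Big(\frac{\kappa-1}{\kappa+1}\Big)^2.$$
For fixed $\kappa>1$ and $l/L\to\infty$, it is $1$. By (2.2), the nominal level is retained exactly when
$$\kappa-1=o\big(\min\{1,(L/l)^{1/4}\}\big).$$
The rank matters because a relevant group is shrunk by the full amount $\tau$, while a shift of only $\sqrt\Delta$ creates a false discovery.

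The lower bound rests on the following construction, given in Appendix D.

**Lemma 2.7.** *Let $\kappa>1$ be bounded and fix $\alpha>0$. For large $m$ there are designs with $\operatorname{cond}(G)=\kappa$, and disjoint sets $S,F$ of sizes $k$ and $\lfloor\alpha k\rfloor$, with the following properties. Each group outside $S\cup F$ is orthogonal to all other groups. If a tuning sequence satisfies*
$$\sqrt{l+Kt^2/\alpha}-t\to\infty,\qquad t=\lambda'_k,\tag{2.8}$$
*then there are arbitrarily strong signals on $S$ for which all of $S$ is selected with probability tending to one, and only $o_P(k)$ groups of $F$ are unselected.*

*Proof of Theorem 2.6.* For (a), we apply to the mean scores the argument behind the Kantorovich inequality. Let $\omega\le1$ be the smallest eigenvalue of $G$. Since $(G-\omega\mathbf I)(G-\kappa\omega\mathbf I)\preceq0$ and $\bar g=G\delta$,
$$\|\bar g\|^2-(1+\kappa)\omega\langle\bar g,\delta\rangle+\kappa\omega^2\|\delta\|^2\le0.$$
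Completing the square shows that the groups in $S$ contribute at least $-K\|\bar g_S\|^2$ to the left side. Hence
$$\|\bar g_{S^c}\|^2\le K\|\bar g_S\|^2+(1+\kappa)\sum_{i\notin S}\langle\bar g_i,\delta_i\rangle_+.$$
By (A.1) and Lemma B.1(ii), $\|\bar g_S\|^2\le(1+o(1))k\tau^2$. Proposition 2.2(iii) now gives $\|\bar g_{S^c}\|^2\le(\vartheta+o(1))k\Delta$. Therefore $|D_\eta|\le(\vartheta+o(1))k/(1-\eta)$. Since $\eta$ is arbitrary, Proposition 2.2(ii) proves (a).

For strong signals $k=R-V+o_P(k)$. Then (a) gives $(1+\vartheta)V\le(q+\vartheta)R+o_P(k)$. This holds along every sequence of designs and signals, so it proves the upper bound in (b).

For the lower bound, first let $\vartheta>0$ and fix $0<\alpha<\vartheta$. By (2.3), condition (2.8) holds with $t=\tau$. Take the design and signal of Lemma 2.7.

By Lemma A.1, a group outside $S\cup F$ is selected whenever $\|\xi_i\|>\lambda_R$. The number of such groups with $\|\xi_i\|>\lambda_j$ is binomial with mean $(1-o(1))qj$. Fix $\eta>0$. By Chernoff's bound and a union bound, with probability tending to one this number is at least $(q-\eta)j$ for all $k\le j\le m$. Thus
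$$V\ge\alpha k+(q-\eta)R-o_P(k),\qquad R=k+V.$$
So $\liminf\mathrm{gFDR}\ge(q+\alpha-\eta)/(1+\alpha)$. Let $\eta\downarrow0$ and $\alpha\uparrow\vartheta$. If $\vartheta=0$, use the same argument with $G=\mathbf I$ and $F=\emptyset$. ∎

### 2.5 The impact of the chosen tuning sequence

Raising the penalty reduces the gFDR, at a price in power. Define the *selection error* as the gFDR plus the expected fraction of missed relevant groups. Selecting nothing has error $1$.

**Theorem 2.8.** *Fix $\kappa>1$ and let $l/L\to\infty$. Consider the worst-case selection error over designs with $\operatorname{cond}(G)\le\kappa$ and signals with $k$ relevant groups of effects at least $\mu>0$.*

*(a) If $\mu^2=o(l)$, then gSLOPE has worst-case error at least $1-o(1)$ for every tuning sequence chosen in advance of the design.*

*(b) If $\mu^2\ge2\kappa\Delta$, which is of order $\sqrt{lL}$, then thresholded least squares with $k$ known has worst-case error $o(1)$.*

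The scale $\sqrt{lL}$ is the known one for selecting large orthogonal groups [4]. Part (b) is elementary and serves as a benchmark.

*Proof.* (a) Pass to a subsequence along which $t/\sqrt l$ converges in $[0,\infty]$, where $t=\lambda_k'$. If the limit is at most $1$, then (2.8) holds for every $\alpha$. Lemma 2.7 then shows that the worst-case gFDR tends to $1$.

Otherwise $t\ge(1+c)\sqrt l$. Take $G=\mathbf I$ and all effects equal to $\mu$. Fix $\eta\in(0,1)$ and suppose that $\eta k\le R\le k/\eta$. With probability tending to one, more than $k/\eta$ irrelevant groups have $\|\xi_i\|\ge\sqrt l$. One of them is unselected, so $\lambda'_{R+1}\ge\sqrt l$. By Lemma A.1,
$$\sum_{i\text{ selected}}\|\theta_i+\xi_i\|\ge\sum_{j\le R}\lambda'_j\ge R\sqrt l+c\eta k\sqrt l.$$
By Lemma B.1, however, the left side is at most
$$k\mu+R\tau+\sum_{i=1}^m(\|\xi_i\|-\tau)_+=R\sqrt l+o_P(k\sqrt l).$$
So with probability tending to one, either $R<\eta k$ or $R>k/\eta$. In the first case a fraction at least $1-\eta$ of the relevant groups is missed. In the second case $V/R\ge1-\eta$. Let $\eta\downarrow0$.

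(b) The least squares estimate of $\theta_i$ has covariance $\Sigma_i=(G^{-1})_{ii}\preceq\kappa\mathbf I$. Select group $i$ if $\|\Sigma_i^{-1/2}\hat\theta_i^{LS}\|>\tau+1$. By (B.1), the expected number of false discoveries is at most $qke^{-c\sqrt L}$. For a relevant group, the statistic has second moment at least $l+2\Delta$ and variance at most $1$. By (2.3), it exceeds the threshold with probability tending to one. ∎

## 3 Discussion

Grouping removes the effect of correlation inside a group, but it increases the sensitivity of gSLOPE to the correlation that remains between groups. The factor $\tau^2/(\tau^2-l)$ measures this in both Theorem 2.4 and Theorem 2.6. The latter shows exactly how far, in terms of the condition number, the orthogonal guarantee of [3] extends for strong signals.

The results have several limitations. The approximations improve only as $\log(m/k)$ grows, so convergence may be slow, especially for $\rho$ near $1$. The bounds on $V$ hold for all signals, but they control $V/R$ only when $R$ is at least of order $k$. Part (b) of Theorem 2.4 shows a violation only for $q<1/3$, and we do not claim that $1/3$ is the exact worst case. The false blocks in that construction adjoin relevant ones, so a criterion that merges neighbouring discoveries would judge them differently.

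Unequal ranks and designs with $ml>n$ are not covered and remain open.

## A Optimality conditions

This appendix holds for any tuning sequence. Put $\Lambda_j=\lambda_1+\dots+\lambda_j$. As shown in [3, Appendix B], $J$ is the support function of
$$\mathcal C=\Big\{g:\ \sum_{i\in\mathcal A}\|g_i\|\le\Lambda_{|\mathcal A|}\ \text{ for every set }\mathcal A\text{ of groups}\Big\}.$$
The optimality condition $g\in\partial J(\hat\theta)$ therefore says that $g\in\mathcal C$ and $\langle g,\hat\theta\rangle=J(\hat\theta)$. By weak majorization, every $g\in\mathcal C$ satisfies
$$\|g_S\|^2\le\sum_{j\le k}\lambda_j^2.\tag{A.1}$$
The next lemma is a group version of known facts about SLOPE, see [8].

**Lemma A.1.** *If $\hat\theta_i\ne0$, then $g_i$ is a nonnegative multiple of $\hat\theta_i$. Every level set $\mathcal A=\{i:\|\hat\theta_i\|>x\}$ with $x\ge0$ satisfies*
$$\sum_{i\in\mathcal A}\|g_i\|=\Lambda_{|\mathcal A|},\qquad \|g_i\|\ge\lambda_{|\mathcal A|}\ \ (i\in\mathcal A),\qquad\|g_i\|\le\lambda_{|\mathcal A|+1}\ \ (i\notin\mathcal A).$$

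*Proof.* Denoting the level sets by $\mathcal A_x$, we have
$$\langle g,\hat\theta\rangle\le\sum_i\|g_i\|\|\hat\theta_i\|=\int_0^\infty\sum_{i\in\mathcal A_x}\|g_i\|\,dx\le\int_0^\infty\Lambda_{|\mathcal A_x|}\,dx=J(\hat\theta).$$
Both inequalities are equalities, which gives the alignment and the formula for the sum. For the two bounds, remove one group from $\mathcal A$ or add one to it, and use $g\in\mathcal C$. ∎

**Lemma A.2.** *The maps $z\mapsto r$ and $z\mapsto z-r$ are 1-Lipschitz, and the second is the gradient of a convex function $\varphi$.*

*Proof.* Let $\mathcal K=\{w:U^{\mathsf T}w\in\mathcal C\}$. Then $r\in\mathcal K$, and for $w\in\mathcal K$,
$$\langle y-r,w-r\rangle=\langle\hat\theta,U^{\mathsf T}w\rangle-J(\hat\theta)\le0.$$
So $r$ is the projection of $y$ on the closed convex set $\mathcal K$. Take $\varphi(z)=\frac12\operatorname{dist}(U\theta+z,\mathcal K)^2-\langle U\theta,z\rangle$. ∎

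## B Properties of the χ distribution

Let $T(x)=\mathbb P(\chi_l>x)$.

**Lemma B.1.** *Uniformly in $l$, the sequence (2.1) has the following properties.*

*(i) $\tau-\sqrt l\asymp\sqrt L$ and $\lambda_m\ge c\tau/\sqrt L$.*

*(ii) $|\lambda_j-\tau|\le C|\log(j/k)|/\sqrt L$ for $1\le j\le kL^5$. In particular, $\sum_{j\le k}\lambda_j^2=(1+o(1))k\tau^2$.*

*(iii) $T(\lambda_j-u)\le e^{Cu\sqrt L}qj/m$ for $j\ge k/L$ and $u\ge0$.*

*(iv) $\mathbb E(\chi_l-\lambda_j)_+^d\le Cj/m$ for $d\in\{1,4\}$ and all $j$.*

*Proof.* The negative logarithmic derivative of the density is $w(x)=x-(l-1)/x$. It is increasing and at most $1+2(x-\sqrt l)_+$. For $x\ge\sqrt l$ it is at least $x-\sqrt l$. The identity
$$-\frac{T(x)}{T'(x)}=\int_0^\infty\exp\Big(-\int_x^{x+u}w\Big)du$$
gives
$$(x-\sqrt l)_+\le-\frac{T'(x)}{T(x)}\le e^3\big(1+(x-\sqrt l)_+\big).\tag{B.1}$$
For the upper bound, restrict the integral to $u\le1/(1+(x-\sqrt l)_+)$.

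Moreover $T(\sqrt l)\ge c$, since $T(\sqrt l)$ is positive and tends to $1/2$ as $l\to\infty$. Integrating (B.1) from $\sqrt l$ gives $\lambda_j-\sqrt l\asymp\sqrt L$ for $k/L\le j\le kL^5$. Integrating it between $\lambda_j$ and $\tau$ gives (ii), and integrating it below $\lambda_j$ gives (iii).

Chebyshev's inequality for $\chi_l^2$ gives $\lambda_m\ge\sqrt l-C$, and also $\lambda_m\ge F_{\chi_1}^{-1}(1-q)>0$. So $\lambda_m\ge c\sqrt l$, which completes (i).

If $\lambda_j\ge\sqrt l$, then (iv) follows from $T(\lambda_j+u)\le T(\lambda_j)e^{-u^2/2}$. Otherwise $j/m\ge c$ and $\lambda_j\ge\sqrt l-C$, so (iv) holds again. ∎

Let $\nu(x)$ be the number of groups with $\|\xi_i\|>x$.

**Lemma B.2.** *Let $G\preceq\kappa\mathbf I$ with $\kappa$ bounded, and fix $\eta\in(0,1)$.*

*(i) If $mT(x)\le(1-\eta)N$, then $\mathbb P(\nu(x)\ge N)\le e^{-\eta^2N/(2\kappa)}$.*

*(ii) If $0\le u=o(L^{-1/2})$, then with probability tending to one, $\nu(\lambda_j-u)\le qj+\eta(j+k)$ for all $j\le m$.*

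*Proof.* We use [5, Theorem 1(i)]. It states that if jointly Gaussian standard vectors $\xi_i$ have joint covariance at most $\kappa\mathbf I$, then $\mathbb E\prod_ih_i(\xi_i)\le\prod_i(\mathbb Eh_i(\xi_i)^\kappa)^{1/\kappa}$ for nonnegative $h_i$. Hence
$$\mathbb Ee^{s\nu(x)/\kappa}\le\exp\big(mT(x)(e^s-1)/\kappa\big).$$
Markov's inequality with $s=-\log(1-\eta)$ gives (i).

For (ii) we may assume $q+\eta<1$. For $j\ge\eta k$ and large $m$, Lemma B.1(iii) gives $mT(\lambda_j-u)\le(q+\eta/2)j$. By (i), $\mathbb P\big(\nu(\lambda_j-u)\ge(q+\eta)j\big)\le e^{-cj}$. Sum over these $j$. For smaller $j$, monotonicity bounds the count by $(q+\eta)\lceil\eta k\rceil\le\eta k$. ∎

**Lemma B.3.** *Let $E\subset\mathbb R^l$ be a fixed subspace of dimension at most two. There is a random variable $\varepsilon_i$ with $\mathbb E\varepsilon_i\le C$ such that, simultaneously for all $b\in E$,*
$$\Big|\|\xi_i+b\|-\sqrt{l+\|b\|^2}\Big|\le\varepsilon_i.$$

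*Proof.* Take $\varepsilon_i=\|P_E\xi_i\|+\big|\|\xi_i-P_E\xi_i\|-\sqrt l\big|$, where $P_E$ projects on $E$. Apply the triangle inequality in $E\times\mathbb R$. ∎

## C The proof of Proposition 2.2

Since $\Delta\le\tau^2$, the assumption implies that $\kappa$ is bounded. Put $f=\xi-g=G(\hat\theta-\theta)$.

### C.1 Second moments

We prove (i), together with
$$\mathbb E\|\hat\theta_{S^c}\|^2+\mathbb E\|f_{S^c}\|^2=O(k\Delta).\tag{C.1}$$
Let $\tilde\theta$ minimize $\frac12\|\theta+\xi-b\|^2+J(b)$, and put $\tilde g=\theta+\xi-\tilde\theta$. We use the deterministic inequality
$$\|\tilde\theta_{S^c}\|^2\le\sum_{j=1}^{m-k}\big(\|\xi\|_{(j)}-\lambda_{k+j}\big)_+^2,\tag{C.2}$$
which is due to Su and Candès [12] and is also used in [3].

To check it, suppose that a level set of $\tilde\theta$ contains $j$ irrelevant groups. By Lemma A.1, their norms $\|\tilde g_i\|$ sum to at least $\lambda_{k+1}+\dots+\lambda_{k+j}$. Integrate over the levels, and use $\|\tilde\theta_i\|=\|\xi_i\|-\|\tilde g_i\|$ for $i\notin S$. This gives
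$$\|\tilde\theta_{S^c}\|^2\le\sum_j\|\tilde\theta_{S^c}\|_{(j)}\big(\|\xi\|_{(j)}-\lambda_{k+j}\big),$$
and the Cauchy–Schwarz inequality yields (C.2).

By Lemma B.1(iv),
$$\mathbb E\big(\|\xi\|_{(j)}-\lambda_{k+j}\big)_+^4\le\frac mj\,\mathbb E(\chi_l-\lambda_{k+j})_+^4\le C\,\frac{k+j}j.$$
So the $j$th term of (C.2) has mean at most $C\sqrt{(k+j)/j}\;\mathbb P(\nu(\lambda_{k+j})\ge j)^{1/2}$. For $j\ge2k/(1-q)$, Lemma B.2(i) bounds this probability by $e^{-cj}$. Summation gives $\mathbb E\|\tilde\theta_{S^c}\|^2=O(k)$. On $S$ we have $\tilde\theta-\theta=\xi-\tilde g$, so (A.1) gives $\mathbb E\|\tilde\theta-\theta\|^2=O(k\tau^2)$.

Next,
$$g-\tilde g=-G(\hat\theta-\tilde\theta)+(G-\mathbf I)(\theta-\tilde\theta).$$
Monotonicity of $\partial J$ gives $\langle g-\tilde g,\hat\theta-\tilde\theta\rangle\ge0$. Since $\|G-\mathbf I\|\le\kappa-1$, it follows that
$$\|\hat\theta-\tilde\theta\|\le\kappa(\kappa-1)\|\tilde\theta-\theta\|.$$
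This proves (i) and the first half of (C.1). The second half follows from $f=(\hat\theta-\theta)+(G-\mathbf I)(\hat\theta-\theta)$.

As $\bar g=-\mathbb Ef$, we also obtain $\|\bar g_{S^c}\|^2=O(k\Delta)$ and $|D_\eta|=O(k)$.

### C.2 Most scores are bounded by their own noise

Fix $i\notin S$ and split $z=z^{(i)}+U_i\xi_i$ into independent parts. Write $\mathbb E_i$ for integration over $\xi_i$ alone, and put
$$s_i=(\mathbb E_i\|f_i\|^2)^{1/2},\qquad b=\mathbb E_if_i.$$
Then $\|b\|\le s_i$, and $s_i$ is a 1-Lipschitz function of $z^{(i)}$. By (C.1),
$$\sum_{i\notin S}\mathbb Es_i^2=O(k\Delta).\tag{C.3}$$

Condition on $z^{(i)}$. By Lemma A.2, the function $\psi(x)=\varphi(z^{(i)}+U_ix)$ is convex, and its gradient $f_i(x)$ is 1-Lipschitz. Such a function satisfies the standard inequality
$$\psi(x')\ge\psi(x)+\langle f_i(x),x'-x\rangle+\tfrac12\|f_i(x')-f_i(x)\|^2.$$
Set $x=\xi_i$, average over a standard Gaussian $x'$, and apply Jensen's inequality to the last term. Since $g_i=\xi_i-f_i$, rearranging gives
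$$\|g_i\|^2\le\|\xi_i\|^2+2\big(\mathbb E_i\psi-\psi(\xi_i)\big)+2\langle f_i-b,b\rangle+\|b\|^2.\tag{C.4}$$

The Gaussian Poincaré inequality gives $\operatorname{Var}_i\psi\le s_i^2$. Paouris and Valettas [9] proved that a convex, square-integrable function $\psi$ of a standard Gaussian vector satisfies
$$\mathbb P\big(\psi<\mathbb E\psi-x\sqrt{\operatorname{Var}\psi}\big)\le e^{-cx^2}\qquad(x>1),$$
with an absolute constant $c$. Also, $\langle f_i-b,b\rangle$ is centred and $s_i$-Lipschitz. So with conditional probability at least $1-2e^{-2L}$, (C.4) gives
$$\|g_i\|^2\le\|\xi_i\|^2+s_i^2+Cs_i\sqrt L.$$
If $s_i^2\le\Delta/L^4$, then by (2.2) and $\sqrt\Delta\le\tau$ this implies
$$\|g_i\|^2\le\|\xi_i\|^2+C\tau L^{-3/2}.\tag{C.5}$$
The expected number of irrelevant groups with $s_i^2\le\Delta/L^4$ that violate (C.5) is at most $2me^{-2L}=o(k)$.

A selected group has $\|g_i\|\ge\lambda_R\ge c\tau/\sqrt L$. If it satisfies (C.5), then $\|\xi_i\|>\lambda_R-C/L$. Fix $\eta'\in(0,1-q)$. By Lemma B.2(ii),
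$$V\le qR+\eta'(R+k)+W+o_P(k),\tag{C.6}$$
where $W$ counts the selected irrelevant groups with $s_i^2>\Delta/L^4$.

By (C.3), $\mathbb EW=O(kL^4)$. As $R\le k+V$, it follows that $R\le kL^5$ with probability tending to one. On this event, Lemma B.1(ii) shows that every selected group has $\|g_i\|\ge\tau-1$.

### C.3 The remaining groups

We show that $W\le|D_\eta|+o_P(k)$. Let $h$ be a 1-Lipschitz, $\mathbb R^l$-valued function of a standard Gaussian vector. The Poincaré inequality, applied to each coordinate, gives $\mathbb E\|h\|^2\le l+\|\mathbb Eh\|^2$. Gaussian concentration and (2.3) then give
$$\|\mathbb Eh\|^2\le(1-\eta)\Delta\quad\Longrightarrow\quad\mathbb P(\|h\|\ge\tau-1)\le e^{-cL}.\tag{C.7}$$

Consider the irrelevant groups outside $D_\eta$ with $s_i^2>\Delta/L^4$ and $\|g_i\|\ge\tau-1$. Each belongs to one of three classes, whose expected sizes we now bound.

1. *Groups with $\mathbb Es_i^2>\Delta/16$.* By (C.3) there are $O(k)$ candidates. Applying (C.7) to $g_i$ bounds the expected size of the class by $O(ke^{-cL})$.

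2. *Groups with $\Delta/L^4<s_i^2\le\Delta/2$.* This condition depends only on $z^{(i)}$, and on average it holds for $O(kL^4)$ groups. It implies $\|\mathbb E_ig_i\|^2\le\Delta/2$. Applying (C.7) conditionally on $z^{(i)}$, with $1/2$ in place of $\eta$, gives the bound $O(kL^4e^{-cL})$.

3. *Groups with $\mathbb Es_i^2\le\Delta/16$ and $s_i^2>\Delta/2$.* Put $p_i=\mathbb P(s_i>\sqrt{\Delta/8})$. Then $p_i\le1/2$ and $\sum_ip_i=O(k)$. Let $\bar\Phi$ be the standard normal tail function. Gaussian isoperimetry gives
$$\mathbb P\big(s_i>2\sqrt{\Delta/8}\big)\le\bar\Phi\big(\bar\Phi^{-1}(p_i)+\sqrt{\Delta/8}\big)\le p_ie^{-\Delta/16}.$$
The expected size of the class is thus $O(ke^{-\Delta/16})$.

All three bounds are $o(k)$, so $W\le|D_\eta|+o_P(k)$. Now (C.6) gives $R=O_P(k)$. Since $\eta'$ is arbitrary, (ii) follows.

### C.4 Alignment of the means

Let $\mathcal B$ be the set of selected irrelevant groups with $\langle M_i\bar g_i,g_i\rangle<0$. For a selected group, $\hat\theta_i$ is a positive multiple of $g_i$. For $i\notin S$ we have $\delta_i=-\mathbb E\hat\theta_i$. By the Jensen and Cauchy–Schwarz inequalities,
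$$\sum_{i\notin S}\langle M_i\bar g_i,\delta_i\rangle_+\le\mathbb E\sum_{i\in\mathcal B}\|\bar g_i\|\|\hat\theta_i\|\le\big(\mathbb E\|\bar g_{\mathcal B}\|^2\;\mathbb E\|\hat\theta_{S^c}\|^2\big)^{1/2}.$$
In view of (C.1), it suffices to show that $\mathbb E\|\bar g_{\mathcal B}\|^2=o(k\Delta)$.

The variable $\langle M_i\bar g_i,g_i\rangle$ is $\|\bar g_i\|$-Lipschitz in $z$ and has mean at least $\|\bar g_i\|^2/\kappa$. Hence $\mathbb P(i\in\mathcal B)\le\exp\big(-\|\bar g_i\|^2/(2\kappa^2)\big)$. The groups with $\|\bar g_i\|^2>\sqrt\Delta$ therefore contribute at most $e^{-c\sqrt\Delta}\|\bar g_{S^c}\|^2=o(k\Delta)$ in expectation. The other groups contribute at most $R\sqrt\Delta=o_P(k\Delta)$.

Finally, $\|\bar g_{\mathcal B}\|^2\le\|\bar g_{S^c}\|^2=O(k\Delta)$ holds deterministically. Bounded convergence proves (iii). ∎

## D The proof of Lemma 2.7

Put $v=\lfloor\alpha k\rfloor$, $B=\sqrt K$ and $\gamma=2K/(v-1)$. Only the first basis vectors of the groups in $S\cup F$ are correlated. Their inner product is $B/\sqrt{kv}$ for one group in $S$ and one in $F$. It is $\gamma$ for two distinct groups in $F$. All other off-diagonal entries of $G$ vanish.

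On the span of the normalized indicators of the first coordinates of $S$ and of $F$, the matrix $G$ acts as
$$\begin{pmatrix}1&B\\B&1+2K\end{pmatrix}.$$
This matrix has eigenvalues $(\kappa+1)/2$ and $(\kappa+1)/(2\kappa)$. The other eigenvalues of $G$ are $1$ and $1-\gamma$, and they lie between these two once $v\ge\kappa$. So $G$ is a Gram matrix with condition number $\kappa$.

Take $\theta_i=Ae_1$ on $S$, where $e_1$ is the first coordinate vector, and work on the event of Lemma 2.3. Let $w=v^{-1}\sum_{i\in F}\hat\theta_{i1}$. Summing the first coordinates of $g=\xi-G(\hat\theta-\theta)$ over $S$ gives
$$\sum_{j\in S}(\hat\theta_{j1}-\theta_{j1})=\sum_{j\in S}(\xi_{j1}-g_{j1})-B\sqrt{kv}\,w.$$
Substituting this into the equation for a group $i\in F$ gives
$$\hat\theta_i+g_i=\xi_i+(h+\gamma\hat\theta_{i1})e_1,\qquad h=\frac B{\sqrt{kv}}\sum_{j\in S}(g_{j1}-\xi_{j1})-K\frac{v+1}{v-1}w.\tag{D.1}$$
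Since $g_{j1}\ge t-1$ on $S$,
$$h\ge t\sqrt{K/\alpha}-C|w|-O_P(1).\tag{D.2}$$

Let $\varepsilon_i$ be as in Lemma B.3 with $E=\operatorname{span}(e_1)$, and let $\bar\varepsilon=O_P(1)$ be the average of the $\varepsilon_i$ over $F$. Fix $\eta>0$, and consider the event that at least $\eta v$ groups of $F$ are unselected. One of these groups has $\varepsilon_i\le\bar\varepsilon/\eta$. For that group, (D.1) and Lemma A.1 give
$$\sqrt{l+h^2}\le\lambda'_{R+1}+\bar\varepsilon/\eta.\tag{D.3}$$

For a selected group $i\in F$, Lemma A.1 gives $\|\hat\theta_i+g_i\|\ge\|\hat\theta_i\|+\lambda'_R$. Together with (D.1) and (D.3), this yields
$$(1-\gamma)\|\hat\theta_i\|\le\varepsilon_i+\bar\varepsilon/\eta.$$
Since $\gamma\to0$, we get $|w|=O_P(1)$ on the event considered. As $R\ge k$, we also have $\lambda'_{R+1}\le t$. Inequalities (D.2) and (D.3) now imply
$$\sqrt{l+Kt^2/\alpha}\le t+O_P(1).$$
By (2.8), the event has probability tending to zero. Since $\eta$ is arbitrary, only $o_P(k)$ groups of $F$ are unselected. ∎
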